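# Sharp conditions for functional linear regression via canonical analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Müller, Wang and Yang expanded the parameter function of a linear regression between two square-integrable processes in canonical components. Their hypothesis amounts to $\sum s_n^2<\infty$, where $s_n$ are the singular values of the operator that sends a scalar response variable to its slope function. We show that the expansion converges unconditionally in $L_2$ as soon as this operator is bounded, and almost everywhere as soon as $\sum s_n/n<\infty$. Both thresholds are sharp, even when the two autocovariance operators are prescribed. The original hypothesis is the sharp threshold for absolute convergence. Allowing unbounded operators, we give a necessary and sufficient condition for unconditional convergence to hold for all responses that span the same space and admit a parameter function. The results cover the historical linear model with Brownian errors, where the original hypothesis typically fails.

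*Keywords:* almost everywhere convergence; canonical components; functional linear model; Macaev ideal; parameter function; unconditional convergence.

## 1. Introduction

When predictor and response are both observed as curves, their dependence is commonly described by the model

$$Y(t)=\int_{T_1}X(s)\beta_0(s,t)\,ds+\varepsilon(t),\qquad t\in T_2, \tag{1}$$

of Ramsay and Dalzell (1991). For random vectors, the regression matrix is a finite sum of rank-one terms, one for each canonical correlation. The main theorem of He, Müller, Wang and Yang (2010, Theorem 3.3) is the functional counterpart,

$$\beta_0^*(s,t)=\sum_{k}\rho_k\,u_k(s)\,R_{YY}v_k(t). \tag{2}$$

Here $\beta_0^*$ is the identifiable version of $\beta_0$, the $\rho_k$ are the canonical correlations, and $u_k,v_k$ are the canonical weight functions. The left side exists under a minimal Condition (C1). The identity was obtained under a much stronger summability Condition (C2), taken from the existence theory of He, Müller and Wang (2003).

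Related work has either kept this condition or changed the object of study. Eubank and Hsing (2008) define canonical variates in the closed linear spans of the processes, and Kupresanin *et al.* (2010) derive best linear prediction in that framework. This needs no weight functions, but it gives no convergence of the surfaces in (2). Leurgans, Moyeed and Silverman (1993) and Cupidon *et al.* (2007) regularize the canonical problem. Buenfil and Lila (2024) obtain weight functions when the dependence is finite-dimensional. Carere and Lie (2024) study weighted approximation at a fixed rank and show that its solutions can be unbounded. The multiple-set theory of Yamamoto and Terada (2026) imposes (C2) on every ordered pair of processes. We know of no earlier weakening of (C2) for the expansion (2), and of no converse.

We find the sharp size condition for each of three ways of reading (2). Let $S$ map a variable in the linear span of $Y$ to the slope function of its regression on $X$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $S$.

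| Mode of convergence | Sharp condition |
|---|---|
| unconditionally in $L_2$ | $s_1<\infty$ |
| almost everywhere | $\sum_n s_n/n<\infty$ |
| absolutely almost everywhere | $\sum_n s_n^2<\infty$, which is (C2) |

Thus $L_2$ convergence requires no decay at all, and $s_n=O((\log n)^{-1-\gamma})$ with $\gamma>0$ suffices for pointwise convergence. Sharpness is meant in the worst case over cross-covariances, and holds for any prescribed injective autocovariance operators. Just beyond boundedness, all weight functions can exist while their closed span is nearly orthogonal to $\beta_0^*$. Whether an unbounded $S$ permits the expansion depends on its alignment with the canonical variates, and we characterize the alignment that is needed.

Several of our tools are classical. The passage from a range inclusion to boundedness is the argument of Douglas (1966); see Mollenhauer, Mücke and Sullivan (2022) for its role in regression. The condition $\sum s_n/n<\infty$ defines the Macaev ideal, familiar from triangular truncation (Gohberg and Krein (1970)). The link between triangular truncation and almost everywhere convergence goes back to Kwapień and Pełczyński (1970) and Bennett (1976). Our maximal inequality uses Rademacher–Menshov chaining, and our divergent blocks adapt the Hilbert-matrix idea behind Menshov's example (Kashin and Saakyan (1989)).

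Section 2 introduces the operator $S$, and Section 3 states the main theorems. Section 4 applies them to historical models. Section 5 contains two results that use only (C1). Proofs are deferred to Section 6.

## 2. Functional linear regression and the slope operator

After rescaling, let $T_1=T_2=[0,1]$. An $L_2$-process is a centered, jointly measurable process with $E\|X\|^2<\infty$. Let $R_{XX},R_{YY}$ be the covariance operators of two such processes, and let

$$X=\sum_m\xi_m\theta_m,\qquad Y=\sum_j\zeta_j\varphi_j$$

be their Karhunen–Loève expansions. The eigenvalues $\lambda_m=E\xi_m^2$ and $\mu_j=E\zeta_j^2$ are positive and non-increasing. Put $H_1=\ker(R_{XX})^\perp$ and

$$\tau_{mj}=\frac{E[\xi_m\zeta_j]}{\lambda_m\mu_j^{1/2}}.$$

The two conditions of He *et al.* (2010) read as follows.

**Condition (C1).** $\sum_{m,j}\mu_j\tau_{mj}^2<\infty$.

**Condition (C2).** $\sum_{m,j}\tau_{mj}^2<\infty$.

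The normal equation of model (1) is

$$E[X\,Y(t)]=R_{XX}\beta(\cdot,t)\quad\text{for almost every }t. \tag{3}$$

Comparing coefficients shows that (3) has a solution in $L_2(T_1\times T_2)$ exactly when (C1) holds (He *et al.* (2010), Theorem 2.3). The unique solution with $\beta(\cdot,t)\in H_1$ is then

$$\beta_0^*(s,t)=\sum_{m,j}\mu_j^{1/2}\tau_{mj}\theta_m(s)\varphi_j(t).$$

We write $Bv=\int\beta_0^*(\cdot,t)v(t)\,dt$.

Let $\mathcal H_X$ and $\mathcal H_Y$ be the closed linear spans of $\{\xi_m\}$ and $\{\zeta_j\}$ in $L_2(\Omega)$, with orthogonal projections $P_X$ and $P_Y$.

**Definition 2.1.** The *slope operator* $S$ has domain

$$D(S)=\{V\in\mathcal H_Y:\ E[XV]\in\operatorname{range}(R_{XX})\},$$

and $SV$ is the unique $u\in H_1$ with $R_{XX}u=E[XV]$. Equivalently, $P_XV=\langle SV,X\rangle$.

Our basic assumption is that every variable in the span of the response has a square-integrable slope.

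**Condition (C3).** $D(S)=\mathcal H_Y$.

**Proposition 2.2.**

(a) *The operator $S$ is closed. Condition (C3) holds if and only if the matrix $(\tau_{mj})$ is bounded on $\ell_2$. In that case it is the matrix of $S$ in the bases $\{\zeta_j/\mu_j^{1/2}\}$ and $\{\theta_m\}$.*

(b) *Let $\{\chi_j\}$ be an orthonormal basis of $L_2(T_2)$. Condition (C1) holds if and only if all $\langle\chi_j,Y\rangle$ lie in $D(S)$ and $\sum_j\|S\langle\chi_j,Y\rangle\|^2<\infty$. This sum then equals $\|\beta_0^*\|^2$, and*

$$S\langle v,Y\rangle=Bv\ \text{ for all }v,\qquad S(Y(t))=\beta_0^*(\cdot,t)\ \text{ for almost every }t. \tag{4}$$

Under (C3), put $s_n=\inf\{\|S-F\|:\operatorname{rank}F<n\}$. Then $s_1=\|S\|$, and the $s_n$ are the usual singular values when $S$ is compact. Condition (C2) is (C3) together with $\sum s_n^2<\infty$.

## 3. The canonical regression decomposition

We define canonical variates in the manner of Eubank and Hsing (2008).

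**Definition 3.1.** Let $R:\mathcal H_Y\to\mathcal H_X$ be the restriction of $P_X$. If $R$ is compact, fix a singular value decomposition

$$RV=\sum_k\rho_kE[VV_k]\,U_k,\qquad \rho_1\ge\rho_2\ge\cdots>0.$$

The $\rho_k$ are the canonical correlations and $U_k,V_k$ the canonical variates. The weight function $u_k\in H_1$ *exists* if $U_k=\langle u_k,X\rangle$, and similarly for $v_k$. The $k$th *loading* is $w_k(t)=E[V_kY(t)]$.

The function $u_k$ exists exactly when $V_k\in D(S)$, and then $SV_k=\rho_ku_k$. If $v_k$ exists, then $w_k=R_{YY}v_k$, so (2) becomes

$$\beta_0^*(s,t)=\sum_k\rho_ku_k(s)w_k(t). \tag{5}$$

We use loadings because even (C2) does not ensure that $v_k$ exists. For example, take $X=V\theta_1$, where $V\in\mathcal H_Y$ is not of the form $\langle v,Y\rangle$. Proposition 5.1 gives a condition for the existence of the $v_k$.

Let $\beta_K^*$ be the $K$th partial sum of (5), $K\ge1$. Bessel's inequality gives $\sum_k\|w_k\|^2\le E\|Y\|^2$, so

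$$\delta_K=\Big(\sum_{k>K}\|w_k\|^2\Big)^{1/2}\longrightarrow0.$$

**Theorem 3.2 (Canonical regression decomposition).** *Assume (C3). Then (C1) holds, $R$ is Hilbert–Schmidt, and every $u_k$ exists. Moreover:*

(a) *The series (5) converges unconditionally to $\beta_0^*$ in $L_2(T_1\times T_2)$, and $\|\beta_0^*-\beta_K^*\|\le s_1\delta_K$.*

(b) *If $\sum_ns_n/n<\infty$, it converges to $\beta_0^*$ almost everywhere, and*

$$\Big\|\sup_{L\ge K}|\beta_0^*-\beta_L^*|\Big\|\le5\,\delta_K\sum_{n\ge1}\frac{s_n}{n}.$$

(c) *If $\sum_ns_n^2<\infty$, it converges absolutely almost everywhere.*

Applying $R_{XX}$ to (5), or integrating (5) against a path of $X$, extends the companion expansions of He *et al.* (2010) to (C3). The cross-covariance function is $\sum_k\rho_kR_{XX}u_k(s)w_k(t)$, and the linear predictor is $\sum_k\rho_kU_kw_k$.

We turn to sharpness. A covariance operator is any non-negative self-adjoint operator of finite trace. Call a pair $(X,Y)$ *regular* if it is jointly Gaussian, $R$ is compact, $1>\rho_1>\rho_2>\cdots$, and all $u_k$ and $v_k$ are finite linear combinations of eigenfunctions. For such a pair, the terms of (2) and their order are unambiguous.

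**Theorem 3.3 (Failure beyond boundedness).** *Let $A,C$ be covariance operators of infinite rank, let $\omega_n\downarrow0$, and let $0<\epsilon<1$. There is a regular pair with $R_{XX}=A$ and $R_{YY}=C$ that has the following properties.*

(a) *The pair $(X,Y)$ satisfies (C1), the reversed pair $(Y,X)$ satisfies (C2), and*

$$\sum_{m,j}\omega_{\min(m,j)}\,\tau_{mj}^2<\infty.$$

(b) *For all $K$ and all $g_1,\dots,g_K\in L_2(T_2)$,*

$$\Big\|\beta_0^*(s,t)-\sum_{k\le K}u_k(s)g_k(t)\Big\|\ge(1-\epsilon)\|\beta_0^*\|>0.$$

Hence (C3) cannot be relaxed by damping the rows or columns of $(\tau_{mj})$ with factors that tend to zero, however slowly. By (b), no rearrangement or shrinkage of the terms restores the expansion in these examples.

**Theorem 3.4 (Sharpness of the pointwise conditions).** *Let $A,C$ be injective covariance operators, and let $\sigma_1\ge\sigma_2\ge\cdots>0$.*

(a) *If $\sum\sigma_n/n=\infty$, there is a regular pair satisfying (C3), with $R_{XX}=A$, $R_{YY}=C$ and $s_n\le\sigma_n$ for all $n$, such that $\sup_K|\beta_K^*|=\infty$ almost everywhere.*

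(b) *If $\sum\sigma_n^2=\infty$, there is a regular pair satisfying (C3), with the same covariance operators and the same bound on $s_n$, such that $\sum_k|\rho_ku_k(s)w_k(t)|=\infty$ almost everywhere.*

A particular pair may satisfy (5) without (C3). To obtain exact conditions, we use the invariance of canonical analysis. Call an $L_2$-process $Z$ on $T_2$ *equivalent* to $Y$ if $\mathcal H_Z=\mathcal H_Y$. Replacing $Y$ by $Z$ changes the loadings and the parameter function, but leaves $S$, $\rho_k$, $U_k$, $V_k$ and $u_k$ unchanged.

**Condition (C4).** The operator $R$ is compact, and there are finite numbers $\kappa_k\ge1$ such that

$$D(S)=\Big\{V\in\mathcal H_Y:\ \sum_k\kappa_k^2\,E[VV_k]^2<\infty\Big\}.$$

Condition (C3) is the case $\kappa_k\equiv1$. Unbounded $\kappa_k$ arise, for instance, when $(\tau_{mj})$ is diagonal and unbounded and the $V_k$ are standardized scores.

**Theorem 3.5 (Necessary and sufficient conditions).**

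(i) *Condition (C3) holds if and only if $(X,Z)$ satisfies (C1) for every $Z$ equivalent to $Y$. In that case (5) holds in $L_2$ for every such $Z$.*

(ii) *Assume (C1) and let $R$ be compact. Then (C4) holds if and only if all $u_k$ exist and, for every equivalent $Z$ such that $(X,Z)$ satisfies (C1), the series (5) for $(X,Z)$ converges unconditionally in $L_2$ to its parameter function. In that case, for some constant $c$,*

$$\|\beta_0^*-\beta_K^*\|^2\le c\sum_{k>K}\kappa_k^2\|w_k\|^2\longrightarrow0.$$

## 4. Application to historical linear models

Consider model (1) with $\beta_0\in L_2(T_1\times T_2)$. Let $R_{XX}$ be injective, so that $\beta_0=\beta_0^*$, and let the error be a standard Brownian motion $W$ uncorrelated with $X$. Write $\bar v(t)=\int_t^1v$.

**Proposition 4.1.** *Suppose that $Bv=G\bar v$ for all $v$, where $G$ is a bounded operator on $L_2[0,1]$. Then (C3) holds, and*

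$$(1+\lambda_1\|G\|^2)^{-1/2}s_n(G)\le s_n\le s_n(G).$$

**Example 4.2.** In the historical model of Malfait and Ramsay (2003), the response depends only on the past of the predictor. Let $\beta_0(s,t)=b(s,t)1_{\{s\le t\}}$ with $b\in C^1([0,1]^2)$. Integration by parts gives

$$Gg(s)=b(s,s)g(s)+\int_s^1\partial_tb(s,t)\,g(t)\,dt.$$

This is a multiplication operator plus a Hilbert–Schmidt operator. Thus (C3) always holds and Theorem 3.2(a) applies. A non-zero multiplication operator on $L_2[0,1]$ is not compact, so (C2) holds only if $b$ vanishes on the entire diagonal. In particular, (C2) fails for the signal-plus-noise model $dY=X\,dt+dW$.

**Example 4.3.** Let $\beta_0(s,t)=(t-s)_+^\gamma$ with $0<\gamma\le1/2$. Then $G$ has kernel $\gamma(t-s)^{\gamma-1}1_{\{s<t\}}$. This kernel is not square integrable, so (C2) fails. On the other hand, $G$ is a compression of a convolution operator on $\mathbb R/2\mathbb Z$, whose eigenvalues are $\gamma\int_0^1x^{\gamma-1}e^{i\pi nx}dx=O(|n|^{-\gamma})$. Hence $s_n=O(n^{-\gamma})$, and (5) holds both in $L_2$ and almost everywhere.

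## 5. Additional results

The existence theorem of He *et al.* (2003) assumes (C2) in both directions. It is enough that the two regressions exist. The proof adapts the Fredholm argument for symmetrizable operators (Lax (1954)).

**Proposition 5.1.** *If $(X,Y)$ and $(Y,X)$ both satisfy (C1), then $R$ is Hilbert–Schmidt and all $u_k$ and $v_k$ exist.*

By Theorem 3.3, these assumptions do not imply (5). However, a ridge on the response side gives an exact expansion under (C1) alone. For $\alpha>0$, equip $L_2(T_2)$ with the inner product

$$\langle v,v'\rangle_\alpha=\langle v,(R_{YY}+\alpha I)v'\rangle,$$

and let $R_\alpha v=P_X\langle v,Y\rangle$ on this space. The corresponding construction with the unweighted inner product is the signal compression of Luo and Qi (2017).

**Proposition 5.2.** *Assume (C1) and let $\alpha>0$. Then $R_\alpha$ is compact. Its singular system $(\rho_k^\alpha,v_k^\alpha,U_k^\alpha)$ satisfies $U_k^\alpha=\langle u_k^\alpha,X\rangle$ for some $u_k^\alpha\in H_1$, and, unconditionally in $L_2$,*

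$$\beta_0^*(s,t)=\sum_k\rho_k^\alpha u_k^\alpha(s)\,(R_{YY}+\alpha I)v_k^\alpha(t).$$

## 6. Proofs

Define $J:H_1\to\mathcal H_X$ by $Ju=\langle u,X\rangle$. This operator is Hilbert–Schmidt and injective, with dense range, and $R=JS$ on $D(S)$. Note also that $\ker R\subset D(S)$ and that $S$ vanishes on $\ker R$.

**Proof of Proposition 2.2.** The maps $V\mapsto E[XV]$ and $R_{XX}$ are continuous, so $S$ is closed. For $V=\sum_jx_j\zeta_j/\mu_j^{1/2}$,

$$\lambda_m^{-1}E[\xi_mV]=\sum_j\tau_{mj}x_j.$$

We have $V\in D(S)$ exactly when these numbers are square summable in $m$, and they are then the coefficients of $SV$. The closed graph theorem gives (a).

The Karhunen–Loève expansion shows that $Y(t)\in\mathcal H_Y$ for almost every $t$. Under (C1), equation (3) therefore gives the second identity in (4), and integration against $v$ gives the first. Parseval's identity evaluates the sum in (b). Conversely, if that sum is finite, then $\sum_j(S\langle\chi_j,Y\rangle)(s)\chi_j(t)$ is a square-integrable solution of (3). ∎

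The pointwise part of Theorem 3.2 rests on a maximal inequality.

**Lemma 6.1.** *Assume (C3) and $\sum s_n/n<\infty$. For any orthonormal sequence $(V_k)$ in $\mathcal H_Y$ and any $x\in\ell_2$,*

$$\Big\|\sup_K\Big|\sum_{k\le K}x_kSV_k\Big|\Big\|_{L_2(T_1)}\le4\,\|x\|\sum_n\frac{s_n}{n}.$$

**Proof.** By monotone convergence and scaling, we may assume that there are finitely many $x_k$, all non-zero, with $\|x\|=1$. Put $y_k=\sum_{i\le k}x_i^2$ and define $Q:L_2[0,1]\to\mathcal H_Y$ by

$$Qf=\sum_kx_k^{-1}\Big(\int_{y_{k-1}}^{y_k}f\Big)V_k.$$

The Cauchy–Schwarz inequality gives $\|Q\|\le1$. Also $Q1_{(0,y_K]}=\sum_{k\le K}x_kV_k$.

For $\ell\ge1$, let $g_\ell=(\sum_I|SQ1_I|^2)^{1/2}$, where $I$ runs over the $2^\ell$ dyadic intervals of length $2^{-\ell}$. The functions $2^{\ell/2}1_I$ are orthonormal and $s_n(SQ)\le s_n$. Ky Fan's maximum principle thus yields

$$\|g_\ell\|^2\le2^{-\ell}\sum_{n\le2^\ell}s_n^2.$$

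Up to a null set, $(0,y_K]$ is a disjoint union of dyadic intervals, at most one of each length $2^{-\ell}$, $\ell\ge1$. So the supremum in the lemma is at most $\sum_\ell g_\ell$ almost everywhere, and its norm is at most

$$\sum_{\ell\ge1}\Big(2^{-\ell}\sum_{n\le2^\ell}s_n^2\Big)^{1/2}. \tag{6}$$

Replace $s_n$ in (6) by $1_{\{n\le r\}}$, and put $\ell_0=\lfloor\log_2r\rfloor$. The result is at most

$$\ell_0+(1-2^{-1/2})^{-1}\le4(1+\ell_0/2)\le4\sum_{n\le r}\frac1n.$$

Since $s_n\downarrow0$, we have $s_n=\sum_r(s_r-s_{r+1})1_{\{n\le r\}}$. By Minkowski's inequality, (6) is at most

$$4\sum_r(s_r-s_{r+1})\sum_{n\le r}\frac1n=4\sum_n\frac{s_n}{n}.\qquad∎$$

**Proof of Theorem 3.2.** We have $\sum_j\|S\zeta_j\|^2\le s_1^2\sum_j\mu_j<\infty$, which is (C1). The operator $R=JS$ is Hilbert–Schmidt, and $u_k=SV_k/\rho_k$ exists.

For almost every $t$, the variable $Y(t)-\sum_kw_k(t)V_k$ lies in $\ker R$. By (4), for every finite index set $I$,

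$$\beta_0^*(\cdot,t)-\sum_{k\in I}\rho_ku_k\,w_k(t)=S\Big(\sum_{k\notin I}w_k(t)V_k\Big). \tag{7}$$

The squared norm of the right side is at most $s_1^2\sum_{k\notin I}w_k(t)^2$. Integrating over $t$ proves (a).

For (b), apply Lemma 6.1 with $x_k=w_k(t)1_{\{k>K\}}$, square, and integrate over $t$. This gives

$$\Big\|\sup_{L\ge K}|\beta_L^*-\beta_K^*|\Big\|\le4\delta_K\sum_n\frac{s_n}{n}.$$

Adding the bound in (a) gives the stated inequality. The functions $\sup_{L\ge K}|\beta_0^*-\beta_L^*|$ decrease in $K$ and their norms tend to zero, so they tend to zero almost everywhere.

For (c), the Cauchy–Schwarz inequality gives

$$\sum_k\|SV_k\|\,\|w_k\|\le\Big(\sum_ns_n^2\Big)^{1/2}(E\|Y\|^2)^{1/2}<\infty.$$

Hence $\sum_k|\rho_ku_k(s)w_k(t)|$ belongs to $L_2$ and is finite almost everywhere. ∎

The counterexamples are built by prescribing the canonical components.

**Lemma 6.2.** *Let $Y$ be a Gaussian $L_2$-process, $(V_k)$ an orthonormal sequence in $\mathcal H_Y$, and $A$ a covariance operator. Let $a_k\in\ker(A)^\perp$ satisfy $\langle a_k,Aa_l\rangle=\rho_k^21_{\{k=l\}}$, where $1>\rho_1>\rho_2>\cdots$ and $\rho_k\to0$. On an enlarged probability space there is a process $X$, jointly Gaussian with $Y$, such that $R_{XX}=A$, the canonical correlations are the $\rho_k$, the response variates are the $V_k$, and $SV_k=a_k$.*

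**Proof.** Let $X'$ be centered Gaussian with covariance $A$, independent of $Y$. Put $u_k=a_k/\rho_k$ and $U_k'=\langle u_k,X'\rangle$. The functions $A^{1/2}u_k$ are orthonormal. Hence the $U_k'$ are independent standard normal variables, and $\sum_k\|Au_k\|^2\le\operatorname{trace}A$.

The residual $X''=X'-\sum_kU_k'Au_k$ is independent of $(U_k')$ and $Y$, and $\langle u_k,X''\rangle=0$. Set

$$U_k=\rho_kV_k+(1-\rho_k^2)^{1/2}U_k',\qquad X=X''+\sum_kU_kAu_k.$$

The $U_k$ are again independent standard normal variables, independent of $X''$. So $X$ has the law of $X'$, and $\langle u_k,X\rangle=U_k$. For $V\in\mathcal H_Y$,

$$E[XV]=\sum_k\rho_kE[VV_k]Au_k=E\Big[X\sum_k\rho_kE[VV_k]U_k\Big].$$

Therefore $P_XV=\sum_k\rho_kE[VV_k]U_k$, which proves the claim. ∎

**Proof of Theorem 3.3.** Let $(\lambda_m,\theta_m)$ and $(\mu_j,\varphi_j)$ be the eigenpairs of $A$ and $C$. Put $c_1=1$ and $c_n=n/\epsilon$ for $n\ge2$. Choose $1=j_1<j_2<\cdots$ such that

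$$\sum_{n\ge2}4n^2c_n^2\mu_{j_n}\le\epsilon^2\mu_1,\qquad\sum_nn^2c_n^2\omega_{j_n}<\infty. \tag{8}$$

Next choose $m_1<m_2<\cdots$ with $m_n\ge j_n$, growing so fast that $d_n=1/(c_n^2\lambda_{m_n})$ and $\Delta_n=d_1+\dots+d_n$ satisfy

$$\Delta_1\ge4,\qquad\Delta_{n+1}\ge4\Delta_n,\qquad\Delta_n\ge(n+1)^4/\mu_{j_{n+1}}. \tag{9}$$

*The pair.* Let $Y$ be Gaussian with covariance $C$, and define

$$\eta_n=\frac{\zeta_{j_n}}{\mu_{j_n}^{1/2}},\qquad\bar\eta_n=\frac1n\sum_{i\le n}\eta_i,\qquad f_n=\frac1{\Delta_n}\sum_{i\le n}d_ic_i\theta_{m_i}.$$

Then $E[\bar\eta_n\bar\eta_l]=1/\max(n,l)$ and $\langle f_n,Af_l\rangle=1/\Delta_{\max(n,l)}$. Form the Helmert contrasts

$$V_k=\sqrt{k(k+1)}\,(\bar\eta_k-\bar\eta_{k+1}),\qquad a_k=\sqrt{k(k+1)}\,(f_k-f_{k+1}).$$

The $V_k$ are orthonormal, and $\langle a_k,Aa_l\rangle=\rho_k^21_{\{k=l\}}$ with $\rho_k^2=k(k+1)(\Delta_k^{-1}-\Delta_{k+1}^{-1})$. By (9), we have $\rho_1<1$, $\rho_k\to0$ and

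$$\rho_{k+1}^2<\frac{3k(k+1)}{\Delta_{k+1}}\le\rho_k^2.$$

Lemma 6.2 now yields a regular pair with $u_k=a_k/\rho_k$.

*Its slope operator.* Telescoping gives $E[X(\bar\eta_n-\bar\eta_l)]=A(f_n-f_l)$. As $l\to\infty$, we have $E\bar\eta_l^2\to0$ and $\|Af_l\|^2\le\lambda_1/\Delta_l\to0$. Hence $S\bar\eta_n=f_n$, and

$$S\eta_1=\theta_{m_1},\qquad S\eta_n=nf_n-(n-1)f_{n-1}\quad(n\ge2). \tag{10}$$

The remaining scores of $Y$ are orthogonal to all $V_k$, so $S$ annihilates them.

*Part (a).* The function $f_n$ is a convex combination of functions of norm at most $c_n$. Thus $\|S\eta_n\|\le2nc_n$. By (8), Condition (C1) holds and

$$\mu_1\le\|\beta_0^*\|^2=\sum_n\mu_{j_n}\|S\eta_n\|^2\le(1+\epsilon^2)\mu_1. \tag{11}$$

The sum in (C2) for the reversed pair is

$$\sum_{m,j}\frac{\lambda_m\tau_{mj}^2}{\mu_j}=\sum_n\frac{\|A^{1/2}S\eta_n\|^2}{\mu_{j_n}}.$$

By (9) and (10), its $n$th term is at most $4n^2/(\mu_{j_n}\Delta_{n-1})\le4/n^2$ for $n\ge2$.

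The only entries of $(\tau_{mj})$ that can be non-zero are $\tau_{m_ij_n}$ with $i\le n$. They satisfy

$$|\tau_{m_ij_i}|\le ic_i,\qquad|\tau_{m_ij_n}|\le\frac{nc_id_i}{\Delta_{n-1}}\le nc_i\,4^{-(n-1-i)}\quad(n>i).$$

Using $n\le i(1+n-i)$, we obtain $\sum_n\tau_{m_ij_n}^2\le6i^2c_i^2$. Since $\min(m_i,j_n)\ge j_i$ for $i\le n$, the weighted sum in (a) is finite by (8).

*Part (b).* Put $z=\sum_i\theta_{m_i}/c_i$. Then $\|z\|^2\le1+\epsilon^2$ and $\langle z,f_n\rangle=1$ for every $n$. It follows that $z$ is orthogonal to every $u_k$. The inner product of $\beta_0^*(s,t)-\sum_{k\le K}u_k(s)g_k(t)$ with $z(s)\varphi_1(t)$ is therefore $\langle z,S\zeta_1\rangle=\mu_1^{1/2}$. By (11), the norm in (b) is at least

$$\frac{\mu_1^{1/2}}{(1+\epsilon^2)^{1/2}}\ge\frac{\|\beta_0^*\|}{1+\epsilon^2}\ge(1-\epsilon)\|\beta_0^*\|.\qquad∎$$

We prove the two parts of Theorem 3.4 together. For $x\in\mathbb R^N$, put

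$$\Phi(x)=\max_K\Big|\sum_{i\le K}x_i\Big|\ \text{ in case (a)},\qquad\Phi(x)=\sum_i|x_i|\ \text{ in case (b)}.$$

In both cases $\Phi$ is a norm dominated by the $\ell_1$ norm. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. The next lemma produces finite blocks on which $\Phi$ is large. The one after it turns such a block into canonical weight functions for a given $A$.

**Lemma 6.3.** *Under the relevant hypothesis of Theorem 3.4, let $n_0\ge0$ and $M>0$. There are an integer $N$, a unit vector $h\in\mathbb R^N$ and a linear map $F:\mathbb R^N\to L_2[0,1]$ such that $s_i(F)\le\sigma_{n_0+i}/2$ for $i\le N$, the functions $f_i=Fe_i$ have integral zero, and*

$$\Phi\big((h_if_i(s))_{i\le N}\big)\ge M\quad\text{for almost every }s.$$

**Proof.** In case (b), let $f_i$ be $\sigma_{n_0+i}/2$ times the $i$th Rademacher function, and take $h_i$ proportional to $\sigma_{n_0+i}$. Then $\Phi=\frac12(\sum_{i\le N}\sigma_{n_0+i}^2)^{1/2}$ almost everywhere, which exceeds $M$ for large $N$.

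In case (a), put $b_r=\sigma_{n_0+2r}/2$. Monotonicity of $(\sigma_n)$ gives $\sum_rb_r/r=\infty$. Define

$$\psi(x)=\sum_{r\le d}\frac{b_r}{\pi r}\cos(2\pi rx),\qquad g(x)=-\psi'(x)=2\sum_{r\le d}b_r\sin(2\pi rx),$$

with $d$ so large that $\psi(0)>2M+2$. For $N>2d$, set $h_i=N^{-1/2}$ and $f_i(s)=N^{-1/2}g(s-i/N)$.

The vectors $\sqrt{2/N}(\cos(2\pi ri/N))_i$ and $\sqrt{2/N}(\sin(2\pi ri/N))_i$, $1\le r\le d$, are orthonormal. By the addition formula for the sine, the non-zero singular values of $F$ are $b_1,b_1,\dots,b_d,b_d$. These obey the required bound.

As $N\to\infty$, uniformly in $s,x\in[0,1]$,

$$\sum_{i\le Nx}h_if_i(s)\longrightarrow\int_0^xg(s-y)\,dy=\psi(s-x)-\psi(s).$$

The function $\psi$ has period one and integral zero, so its oscillation exceeds $2M+2$. Hence $\sup_x|\psi(s-x)-\psi(s)|>M+1$ for every $s$. Any sufficiently large $N$ will do. ∎

**Lemma 6.4.** *Let $A$ be an injective covariance operator, and let $F:\mathbb R^N\to L_2[0,1]$ be linear, with values of integral zero. For a positive integer $L$, put $(F_Lx)(s)=(Fx)(Ls\bmod1)$. Given $m_0\ge0$ and $\epsilon,\bar\rho>0$, there are integers $L$ and $m_1>m_0$ and a linear map*

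$$\tilde F:\mathbb R^N\to\operatorname{span}\{\theta_m:m_0<m\le m_1\}$$

*such that $\|\tilde F-F_L\|\le\epsilon$ and $\tilde F^*A\tilde F=\operatorname{diag}(r_1^2,\dots,r_N^2)$, where $\bar\rho>r_1>\dots>r_N>0$.*

**Proof.** Let $\Pi_m$ be the projection onto the span of $\theta_1,\dots,\theta_m$. Fix $r_1>\dots>r_N>0$ with $r_1<\min(\bar\rho,\epsilon\lambda_{m_0+N}^{1/2}/3)$, and put $\Lambda=\operatorname{diag}(r_i^2)$.

The Fourier coefficients of $F_Lx$ vanish at frequencies of modulus less than $L$, and $\|F_Lx\|=\|Fx\|$. Thus $F_Lx\to0$ weakly. Since $A^{1/2}$ and $\Pi_{m_0+N}$ are compact, we can choose $L$ with

$$\|A^{1/2}F_L\|\le r_N,\qquad\|\Pi_{m_0+N}F_L\|\le\epsilon/3.$$

Since $A$ is injective, we can then choose $m_1>m_0+N$ with $\|(I-\Pi_{m_1})F_L\|\le\epsilon/3$.

Put $F_{\rm high}=(\Pi_{m_1}-\Pi_{m_0+N})F_L$. Then $F_{\rm high}^*AF_{\rm high}\le F_L^*AF_L\le\Lambda$. Define

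$$\Theta e_i=\lambda_{m_0+i}^{-1/2}\theta_{m_0+i},\qquad F_{\rm low}=\Theta\,(\Lambda-F_{\rm high}^*AF_{\rm high})^{1/2}.$$

We have $\Theta^*A\Theta=I$, $\Theta^*AF_{\rm high}=0$ and $\|F_{\rm low}\|\le r_1\lambda_{m_0+N}^{-1/2}\le\epsilon/3$. Therefore $\tilde F=F_{\rm high}+F_{\rm low}$ satisfies $\tilde F^*A\tilde F=\Lambda$ and $\|\tilde F-F_L\|\le\epsilon$. ∎

**Proof of Theorem 3.4.** Let $Y$ be Gaussian with covariance $C$. We construct the sequences $(V_k)$ and $(a_k)$ of Lemma 6.2 in consecutive finite blocks, indexed by $p=1,2,\dots$.

Suppose that the earlier blocks contain $n_0$ terms and involve only $\theta_m$ with $m\le m_0$ and $\zeta_j$ with $j\le j_0$. Initially these three numbers are zero. Let $\bar\rho$ be the minimum of $1/p$ and all correlations chosen so far.

*Step 1: a loading that is rarely small.* The $\varphi_j$ form a basis of $L_2[0,1]$. The set on which all $\varphi_j$ with $j>j_0$ vanish is null, because every square-integrable function supported there lies in the span of $\varphi_1,\dots,\varphi_{j_0}$. So, for some $j'$, the common zero set of $\varphi_{j_0+1},\dots,\varphi_{j'}$ has measure less than $2^{-p}$. By Fubini's theorem, almost every linear combination of these functions is non-zero almost everywhere outside that set.

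Consequently, there are a unit-variance combination $\Xi_1$ of $\zeta_{j_0+1},\dots,\zeta_{j'}$ and a number $\eta>0$ such that $w(t)=E[\Xi_1Y(t)]$ satisfies $|w|\ge\eta$ outside a set of measure at most $2^{-p}$. Note that $\|w\|\le\mu_1^{1/2}$.

*Step 2: the block.* Apply Lemma 6.3 with $M=(p+1)/\eta$ to obtain $N$, $h$ and $F$. Choose $\epsilon>0$ with

$$\epsilon\le\sigma_{n_0+N}/2,\qquad N(\sigma_1+\mu_1^{1/2})\,\epsilon\le2^{-p}.$$

Apply Lemma 6.4, and set $a_{n_0+i}=\tilde Fe_i$ and $\rho_{n_0+i}=r_i$. The map $s\mapsto Ls\bmod1$ preserves Lebesgue measure, so $F_L$ and $F$ have the same singular values. Hence

$$s_i(\tilde F)\le\sigma_{n_0+i},\qquad i\le N. \tag{12}$$

Let $\Xi_2,\dots,\Xi_N$ be distinct standardized scores $\zeta_j/\mu_j^{1/2}$ with $j>j'$ and $\mu_j\le\epsilon^2$. Let $O$ be an orthogonal matrix with first column $h$, and set $V_{n_0+i}=\sum_lO_{il}\Xi_l$. These variables are orthonormal, and their loadings satisfy $\|w_{n_0+i}-h_iw\|\le\epsilon$.

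*Step 3: the block is large at most points.* In $L_2([0,1]^2)$,

$$\sum_{i\le N}\big\|a_{n_0+i}(s)w_{n_0+i}(t)-h_i(F_Le_i)(s)w(t)\big\|\le N(\sigma_1+\mu_1^{1/2})\epsilon\le2^{-p}.$$

By Markov's inequality, the absolute values of these differences sum to at most one outside a set of measure at most $2^{-p}$. Combining this with Step 1 and Lemma 6.3, we obtain

$$\Phi\big((a_{n_0+i}(s)w_{n_0+i}(t))_{i\le N}\big)\ge\eta M-1=p \tag{13}$$

outside a set of measure at most $2^{1-p}$.

*Step 4: assembling the blocks.* Different blocks use disjoint sets of eigenfunctions on both sides. Lemma 6.2 therefore applies and yields a regular pair with $\rho_ku_k=a_k$.

On the dense subspace $\ker R+\operatorname{span}\{V_k\}$, the operator $S$ agrees with the orthogonal direct sum of zero and the maps $\tilde F$. This direct sum is bounded and $S$ is closed, so (C3) holds. Concatenate the singular value decompositions of the blocks. By (12), the $n$th coefficient in the resulting expansion of $S$ is at most $\sigma_n$. Removing the first $n-1$ terms shows that $s_n\le\sigma_n$.

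By the Borel–Cantelli lemma, for almost every $(s,t)$, inequality (13) holds for all large $p$. In case (a), its left side is at most $2\sup_K|\beta_K^*(s,t)|$. In case (b), it is at most $\sum_k|\rho_ku_k(s)w_k(t)|$. Both assertions follow. ∎

**Proof of Theorem 3.5.** Fix an orthonormal basis $\chi_0,\chi_1,\dots$ of $L_2(T_2)$. For $V\in\mathcal H_Y$, the process

$$Z_V=V\chi_0+\sum_{j\ge1}\zeta_j\chi_j$$

is equivalent to $Y$.

For (i), if every $(X,Z_V)$ satisfies (C1), then $V=\langle\chi_0,Z_V\rangle\in D(S)$ for every $V$, by Proposition 2.2(b). This is (C3). The converse and the last assertion follow from Theorem 3.2, since (C3) depends on $Y$ only through $\mathcal H_Y$.

For (ii), note that $D(S)$ is a Hilbert space under the norm $\|V\|_S^2=EV^2+\|SV\|^2$. Write $x_k=E[VV_k]$.

Assume (C4). Then $V_k\in D(S)$, so $u_k$ exists. The norm $(EV^2+\sum_k\kappa_k^2x_k^2)^{1/2}$ is also complete on $D(S)$. Both norms dominate that of $L_2(\Omega)$, so they are equivalent by the closed graph theorem. By (4),

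$$\int\|Y(t)\|_S^2\,dt=E\|Y\|^2+\|\beta_0^*\|^2<\infty,$$

and hence $\sum_k\kappa_k^2\|w_k\|^2<\infty$. Identity (7) remains valid, because $Y(t)$, the $V_k$ and $\ker R$ lie in $D(S)$. The squared norm of its right side is at most $c\sum_{k\notin I}\kappa_k^2w_k(t)^2$. Integration gives unconditional convergence and the error bound. The same argument applies to every equivalent $Z$ for which (C1) holds.

For the converse, we use the sign-averaging argument for unconditional bases in Hilbert space; compare Lorch (1939). Let $V\in D(S)$. By Proposition 2.2(b), the pair $(X,Z_V)$ satisfies (C1). Integrating its expansion against $\chi_0$ shows that $\sum_kx_kSV_k$ converges unconditionally.

For signs $\nu_k=\pm1$, consider the bounded operators

$$M_{\nu,K}V=\sum_{k\le K}\nu_kx_kV_k$$

on $(D(S),\|\cdot\|_S)$. By what was just shown, they are pointwise bounded. By the uniform boundedness principle, their norms are at most some $c_0<\infty$.

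Put $\kappa_k=\|V_k\|_S\ge1$. The average of $\|M_{\nu,K}V\|_S^2$ over all signs is $\sum_{k\le K}\kappa_k^2x_k^2$. Hence $\sum_k\kappa_k^2x_k^2\le c_0^2\|V\|_S^2$ on $D(S)$, which is one inclusion in (C4).

If $V$ is a combination of $V_1,\dots,V_K$, then $V=M_{\nu,K}^2V$, so $\|V\|_S\le c_0\|M_{\nu,K}V\|_S$. Averaging the squares gives $\|V\|_S^2\le c_0^2\sum_k\kappa_k^2x_k^2$. Now let $V\in\mathcal H_Y$ satisfy $\sum_k\kappa_k^2x_k^2<\infty$. By the last inequality, $\sum_kx_kV_k$ converges in $D(S)$. The remainder $V-\sum_kx_kV_k$ lies in $\ker R\subset D(S)$. Thus $V\in D(S)$. ∎

**Proof of Proposition 4.1.** Define $\Psi g=\langle Gg,X\rangle+\int g\,dW$ for $g\in L_2[0,1]$. The two terms are uncorrelated, so

$$\|g\|^2\le E(\Psi g)^2\le(1+\lambda_1\|G\|^2)\|g\|^2.$$

Integration by parts gives $\langle v,Y\rangle=\Psi\bar v$. The functions $\bar v$ are dense in $L_2[0,1]$, so $\Psi$ is an isomorphism onto $\mathcal H_Y$. Since $P_X\Psi g=\langle Gg,X\rangle$, we have $S\Psi=G$. Both assertions follow. ∎

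**Proof of Proposition 5.1.** The squared Hilbert–Schmidt norm of $R$ is

$$\sum_{m,j}\frac{|E[\xi_m\zeta_j]|}{\lambda_m}\cdot\frac{|E[\xi_m\zeta_j]|}{\mu_j},$$

which is finite by the Cauchy–Schwarz inequality. Let $B'$ be the analog of $B$ for the pair $(Y,X)$, and let $T=BB'$, a compact operator on $H_1$. Applying (4) in both directions gives $RR^*J=JT$, and hence $J^*RR^*=T^*J^*$.

Fix a canonical correlation $\rho$. Since $J^*$ is injective, the second identity and the Fredholm alternative give

$$\dim\ker(RR^*-\rho^2)\le\dim\ker(T^*-\rho^2)=\dim\ker(T-\rho^2)<\infty.$$

By the first identity, $J$ maps $\ker(T-\rho^2)$ injectively into $\ker(RR^*-\rho^2)$. The dimension bound shows that this map is onto. So each $U_k$ has the form $Ju_k$. Finally, $\rho_kV_k=P_YU_k=\langle B'u_k,Y\rangle$, so $v_k=B'u_k/\rho_k$ exists. ∎

**Proof of Proposition 5.2.** By (4), $R_\alpha=JB$. The $\alpha$-norm is equivalent to the $L_2$ norm, so $B$ is Hilbert–Schmidt for the $\alpha$-norm, and $R_\alpha$ is compact. Put $u_k^\alpha=Bv_k^\alpha/\rho_k^\alpha$. Then $U_k^\alpha=Ju_k^\alpha$.

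Since $J$ is injective, $B$ vanishes on the $\alpha$-orthogonal complement of the $v_k^\alpha$. Therefore

$$B=\sum_k\langle\cdot,v_k^\alpha\rangle_\alpha\,Bv_k^\alpha.$$

This is a convergent orthogonal series in the Hilbert–Schmidt norm induced by the $\alpha$-norm. That norm is equivalent to the $L_2$ norm of the kernel, and passing to kernels gives the expansion. ∎
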